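\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\title{Bandwidth sharing networks with priority scaling:\\ general flow sizes and error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When some classes of a communication network undergo a surge of size $K$ and receive a priority weight $1/K$, they are expected to follow a deterministic equation in which the other, stable, classes appear through stationary averages. Feuillet, Jonckheere and Prabhu stated this averaging principle for exponential flow sizes, without a rate. We prove it for Poisson arrivals, general flow sizes and bounded, positive, continuous allocations. We assume that the limit equation has a unique solution and that the busy cycles of the stable classes remain uniformly integrable under small perturbations. If these cycles have a bounded moment of order $p\in[3/2,2]$, and the allocation and the hazard rates of the stable classes satisfy Lipschitz-type conditions, then uniqueness is automatic and the mean uniform error is $O(K^{-(1-1/p)})$, apart from the error in the data. This exponent is optimal. The results hold until a surging class drains, and on every compact interval if the surging sizes are exponential and the assumptions hold up to the boundary. For weighted $\alpha$-fair networks of any topology, we verify the conditions on the cycles and on the allocation, away from the boundary, from the load condition and the moments of the flow sizes. Finally, an example shows that ergodicity of the frozen network, which was the original hypothesis, does not suffice.
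\end{abstract}

\section{Introduction}

A communication network carries several kinds of traffic at once, and a sudden surge in one of them can deprive the others of bandwidth. One remedy is to lower the priority of the surging flows in proportion to the size of the surge. \citet{FJP} studied this remedy in the flow-level model of \citet{MR}. In their priority scaling, the surging classes hold of the order of $K$ flows, each with weight of order $1/K$, and time is accelerated by $K$. The remaining classes, called stable, are not rescaled in space.

Their main result is Theorem 3.1 of the arXiv version, to which we refer throughout (the journal version is \citealp{FJP14}). It states that the rescaled surging classes converge in $L^1$, uniformly on compact intervals, to the solution of a differential equation. The drift of this equation is averaged over the stationary law of the stable classes, computed with the surging classes frozen. The hypotheses are that flow sizes are exponential, the allocation is Lipschitz, every frozen network is ergodic, the scaled arrival intensities converge, and the equation has a unique solution. The authors leave open the extension to general flow sizes (in a footnote to their model) and the question of error bounds (in their conclusion). The two questions are related, because the tails of the flow sizes affect the accuracy of the approximation.

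Averaging for Markov processes is usually proved by the occupation measure method of \citet{Kurtz}, and quantified through the Poisson equation. In this way \citet{KKP} obtain central limit theorems for multiscale Markov chains, \citet{SX} obtain the strong order $1/2$ for equations with fast Markovian switching, and \citet{AG} compute the bias when the fast state space is finite. For a countable fast chain, \citet{MS} show that the stationary law is Lipschitz in the slow variable under strong ergodicity, and $1/2$-H\"older under an integrable convergence rate. With general flow sizes the fast state is a list of residual sizes, the slow variable changes the speeds at which they decrease, and the return time to the empty state may have infinite variance. Fluid limits with general sizes are known when all classes are scaled together \citep{GPW,GW,RRZ}. We know of no averaging theorem for the priority scaling with general sizes, and of no error bound for it.

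\subsection*{Contribution:}

First, we prove the averaging principle for general flow sizes and continuous positive allocations (Theorem~\ref{th:main}(a)), still assuming uniqueness for the limit equation. Ergodicity of the frozen networks is replaced by uniform integrability of their busy cycles under small perturbations. Some strengthening is unavoidable: Proposition~\ref{pr:counter} gives a network which satisfies all the hypotheses of \citet[Theorem 3.1]{FJP} and for which the conclusion fails.

Second, we bound the error by $CK^{-(1-1/p)}$, plus the error in the data, when the cycles have a bounded moment of order $p\in[3/2,2]$ (Theorem~\ref{th:main}(b)). This needs a Lipschitz-type condition on the allocation, and a condition on the hazard rates of the stable classes that covers exponential, gamma, Weibull, lognormal and shifted Pareto laws. The size laws of the surging classes are arbitrary, and uniqueness becomes a conclusion. The exponent cannot be improved (Proposition~\ref{pr:sharp}). Both parts of the theorem hold until a surging class drains. They hold on all compact intervals when the surging sizes are exponential and the assumptions extend to the boundary.

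Third, we verify the conditions on the allocation and on the cycles for every weighted $\alpha$-fair network in which the stable classes satisfy the load condition and have sizes with a finite mean, respectively a finite $p$-th moment (Theorem~\ref{th:fair}). With exponential sizes, the load condition alone thus gives the order $K^{-1/2}$ until a surging class drains. For one surging class with a constant, non-critical load, we also go past that time (Proposition~\ref{pr:drain}).

The proof compares each busy cycle with a frozen one through a likelihood ratio, and uses no Poisson equation. Likelihood ratios over regeneration cycles come from sensitivity analysis in simulation \citep{RW,Glynn}. Describing a processor sharing class by its cumulative service per flow is standard \citep{GPW}. For $\alpha$-fair networks we build on the fluid Lyapunov function of \citet{PTFA}, studied further by \citet{FW}, and on the circuit method of \citet{GV}.

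Section~\ref{sec:model} describes the model, and Section~\ref{sec:fluid} states and proves the main theorem. Section~\ref{sec:fair} treats $\alpha$-fair networks, Section~\ref{sec:ex} contains the two examples, and Section~\ref{sec:concl} lists what remains open.

\section{Model}\label{sec:model}

\subsection*{Notation}

We write $|\cdot|$ for the maximum norm and $\|x\|_t=\sup_{v\le t}|x(v)|$. The tail of a distribution function $F$ is $\overline F=1-F$. The letter $C$ denotes constants that do not depend on $K$ and may change from line to line. The reflection map is $\mathcal Rx(t)=x(t)+\sup_{v\le t}x(v)^-$, and it satisfies $\|\mathcal Rx-\mathcal Rx'\|_t\le2\|x-x'\|_t$.

\subsection{Networks with general flow sizes}

There are $N$ classes. Classes $1,\dots,c$ are surging and classes $c+1,\dots,N$ are stable, where $1\le c<N$. If $X^K_i$ is the number of class-$i$ flows in the $K$-th network, set
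\[
Z^K(t)=\bigl(X_i^K(Kt)/K\bigr)_{i\le c},\qquad Y^K(t)=\bigl(X^K_i(Kt)\bigr)_{i>c}.
\]
An allocation is a function $\phi$ of $x=(z,y)\in\R_+^c\times\N^{N-c}$ with values in $\R_+^N$. At time $Kt$, class $i$ is offered the bandwidth $\phi_i(Z^K(t),Y^K(t))$, which its flows share equally. Constant factors in the priority weights are absorbed in $\phi$. Bandwidth offered to an empty class is lost, so $\phi_i$ need not vanish when $x_i=0$.

Class-$i$ flows have sizes distributed as $S_i$, with law $F_i$ on $(0,\infty)$ and mean $1/\mu_i\le\infty$. A stable class has Poisson arrivals of rate $\lambda_i>0$ and load $\rho_i=\lambda_i/\mu_i$, and we put $\lambda=\sum_{i>c}\lambda_i$. The stable classes start from a fixed vector $y^0$ of flows with sizes of laws $F_i$. A surging class has Poisson arrivals with mean number $Ka_i^K(t)$ in $[0,Kt]$, where $a^K_i$ is continuous. All arrival processes and sizes are independent. The limiting arrival functions $a_i$ are nondecreasing and locally Lipschitz, with $a_i(0)=0$.

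We consider two settings for the surging classes. Each has a state space $\cO$ and a number $\eps_K$ which measures the error in the data on a horizon $[0,T]$.

\begin{description}
\item[(G)] \emph{General sizes.} Here $\cO=(0,\infty)^c$. The initial residual sizes are deterministic, and $KG_i^K(x)$ of those of class $i$ exceed $x$. The limits $G_i\ge0$ are nonincreasing and Lipschitz, with $u^0_i=G_i(0)>0$. We put $\eps_K=\|a^K-a\|_T+\sup_x|G^K(x)-G(x)|$.
\item[(E)] \emph{Exponential sizes.} Here $\cO$ is either $(0,\infty)^c$ or $[0,\infty)^c$. The state $Z^K(0)$ is deterministic, $u^0\in\cO$, and $\eps_K=\|a^K-a\|_T+|Z^K(0)-u^0|$. Potential departures of class $i$ are generated by a unit Poisson process $P_i$ run at speed $\mu_i\phi_i$.
\end{description}
The stable classes have general sizes in both settings. The \emph{surging input} consists of the surging arrival processes together with the sizes in (G), or with the $P_i$ in (E).

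\subsection{Busy cycles of the stable classes}

Consider the stable classes on their own, in unscaled time. Their \emph{history} records the times and classes of the arrivals, and which flow leaves at which time. A \emph{control} is a process $\zeta$ with values in a compact subset of $\cO$ which is a predictable function of the history. Under $\zeta$, class $i>c$ receives the bandwidth $\phi_i(\zeta_t,Y_t)$, where $Y_t$ counts the stable flows. Let $\tau$ be the first time at which a departure leaves no stable flow. For a system that starts empty, put
\[
J_f(\zeta)=\E\int_0^\tau f(\zeta_t,Y_t)\dd t .
\]
Such a cycle starts with an idle period, so $J_1(\zeta)=\E\tau\ge1/\lambda$.

The constant control $z$ gives the frozen network. It regenerates at $\tau$. When $\E\tau<\infty$, the stationary law $\pi^z$ of its numbers of flows is given by
\begin{equation}\label{eq:bar}
\bar f(z):=\sum_y f(z,y)\pi^z(y)=J_f(z)/J_1(z).
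\end{equation}

\section{Averaged fluid limits with error bounds}\label{sec:fluid}

For $i\le c$ and a continuous nondecreasing path $s$ with $s(0)=0$, define
\begin{align*}
\text{in (G):}\quad&\psi_i(z,y)=\phi_i(z,y)/z_i,&
\Psi_i[s](t)&=G_i(s_i(t))+\int_0^t\overline F_i\bigl(s_i(t)-s_i(v)\bigr)\dd a_i(v),\\
\text{in (E):}\quad&\psi_i(z,y)=\phi_i(z,y),&
\Psi_i[s](t)&=\mathcal R\bigl(u_i^0+a_i-\mu_is_i\bigr)(t).
\end{align*}
The limit equation, for a continuous path $u$ with values in $\cO$, is
\begin{equation}\label{eq:fluid}
u=\Psi[s],\qquad s(t)=\int_0^t\bar\psi(u(v))\dd v .
\end{equation}
In (G), $s_i$ is the cumulative service given to one flow of class $i$. In (E), the equation is $\dot u_i=\dot a_i-\mu_i\bar\phi_i(u)$, as in \citet{FJP}, here with reflection at zero.

Convergence will be proved under the following assumptions.
\begin{description}
\item[$(A_1)$:] $\phi$ is bounded, $\phi(\cdot,y)$ is continuous on $\cO$ for each $y$, and $\phi_i(x)>0$ whenever $x_i>0$.
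\item[$(A_2)$:] Every point of $\cO$ has a neighborhood in $\cO$ such that $\tau$ is uniformly integrable over all controls with values in this neighborhood, starting from $0$ or from $y^0$.
\item[$(A_3)$:] $\eps_K\to0$.
\end{description}
For the error bound we fix $p\in[3/2,2]$, write $\theta=1-1/p$, and assume more.
\begin{description}
\item[$(B_1)$:] The functions $\phi_i(\cdot,y)$ for $i\le c$, and $\log\phi_i(\cdot,y)$ for $i>c$ and $y_i>0$, are Lipschitz on compact subsets of $\cO$, uniformly in $y$.
\item[$(B_2)$:] $(A_2)$ holds with ``bounded in $L^p$'' in place of ``uniformly integrable''.
\item[$(B_3)$:] For $i>c$, $F_i$ has a density and a hazard rate $h_i:(0,\infty)\to(0,\infty)$. There is a function $\ell_i\ge1$ with $\E\ell_i(S_i)^3<\infty$ such that $|h_i(e^vx)/h_i(x)-1|\le\ell_i(x)|v|$ for $x>0$ and $|v|\le1$.
\end{description}
For a bounded function $f(z,y)$, the error on $[0,T]$ is
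\[
\mathcal E_f^K=\|Z^K-u\|_T+\sup_{t\le T}\Bigl|\int_0^t\bigl(f(Z^K(v),Y^K(v))-\bar f(u(v))\bigr)\dd v\Bigr| .
\]

\begin{theorem}\label{th:main}
Consider either setting {\rm(G)} or setting {\rm(E)}.

{\rm(a)} Assume $(A_1)$--$(A_3)$. Let $u$ solve \eqref{eq:fluid} on $[0,T]$, and suppose that for each $t\le T$ it is the only solution on $[0,t]$. Then $\E\,\mathcal E^K_f\to0$ for every bounded $f$ that is continuous in $z$.

{\rm(b)} Assume $(A_1)$ and $(B_1)$--$(B_3)$. Then \eqref{eq:fluid} has a unique maximal solution $u$, defined on an interval $[0,T^*)$. If $T^*<\infty$, then $\cO=(0,\infty)^c$ and a coordinate of $u$ tends to $0$ at $T^*$. For $T<T^*$ and every bounded $f$ that is Lipschitz in $z$ uniformly in $y$,
\begin{equation}\label{eq:mean}
\E\,\mathcal E^K_f\le C\bigl(K^{-(1-1/p)}+\eps_K\bigr).
\end{equation}
Moreover, there is $\eta_0\in(0,1]$ such that
\begin{equation}\label{eq:tail}
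\P\bigl(\mathcal E^K_f>C\eta\bigr)\le CK^{1-p}\eta^{-p}\qquad\text{whenever } K^{-\theta}+\eps_K\le\eta\le\eta_0 .
\end{equation}
\end{theorem}

\begin{remark}
Assumption $(B_3)$ holds with a constant $\ell_i$ if $xh_i'(x)/h_i(x)$ is bounded. This covers exponential, gamma and Weibull laws, and the shifted Pareto laws $\overline F(x)=(1+x)^{-k}$. For lognormal laws the same quantity is $O(1+|\log x|)$, and $\ell_i(x)=C(x^C+x^{-C})$ works.
\end{remark}

\begin{remark}
Suppose that $\phi_i(z,y)/y_i$ is nonincreasing in $(z,y)$ for $i>c$. By induction on the departures, every flow leaves no later under a control $\zeta\le z$ than under the constant control $z$. For such allocations, $(A_2)$ only asks that $\E\tau<\infty$ in each frozen network.
\end{remark}

The proof has four steps.
\begin{itemize}
\item We bound the change in the mean reward of one cycle caused by a small variation of the control.
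\item We sum over the cycles, as long as $Z^K$ stays in a deterministic tube.
\item We show that $Z^K$ is, up to Poisson noise, a Lipschitz function of its cumulative service.
\item We combine these estimates to show that $Z^K$ is unlikely to leave the tube.
\end{itemize}

\subsection{Proof of Theorem \ref{th:main}}

Assumptions $(A_1)$ and $(A_2)$ are in force throughout. In Steps 1 and 2, $u:[0,T]\to\cO$ is any Lipschitz path. These two steps do not use $\Psi$, and they are valid for either orthant $\cO$ and any surging size laws. The function $f(z,y)$ is continuous in $z$, and bounded when $z$ stays in a compact subset of $\cO$. We put $g=f-\bar f$, so that $J_g(z)=0$ for every constant control $z$.

By compactness there are $r>0$ and a compact box $B\subset\cO$ with two properties. Each box $\{z\in\R_+^c:|z-u(t)|\le r\}$ lies in $B$. The time $\tau$ is uniformly integrable, and bounded in $L^p$ under $(B_2)$, over all controls with values in one of these boxes. We call such controls \emph{admissible}.

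\subsubsection*{Step 1: one cycle}

\begin{lemma}\label{le:cycle}
{\rm(i)} The function $\bar f$ is continuous. For each $\eps>0$ there is $C_\eps$ such that, for all admissible $\zeta$,
\[
|J_g(\zeta)|\le\eps+C_\eps\,\E\sup_{t\le\tau}|\zeta_t-\zeta_0| .
\]
{\rm(ii)} Assume $(B_3)$. Let $z\in\cO$ and $\delta,\eps\ge0$. Let $\zeta$ be a control such that, for all histories, all $t,y$ and all $i>c$ with $y_i>0$,
\[
\Bigl|\log\frac{\phi_i(\zeta_t,y)}{\phi_i(z,y)}\Bigr|\le 1\wedge(\delta+\eps t),\qquad |f(\zeta_t,y)-f(z,y)|\le\delta+\eps t .
\]
Then $|J_f(\zeta)-J_f(z)|\le C(\delta+\eps^\theta)$. The constant depends only on $p$, the input laws, a bound on $|f|$, and a bound on $\E\tau^p$ under the two controls.
\end{lemma}

\begin{proof}
(i) Let $\zeta^n$ be controls with uniformly integrable cycle lengths $\tau^n$, such that $\sup_{t\le\tau^n}|\zeta^n_t-z|\to0$ in probability. We claim that $J_f(\zeta^n)\to J_f(z)$.

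Build all the systems from the same arrivals and sizes, and set $\zeta^n=z$ after $\tau^n$. Passing to subsequences, we may assume that $\zeta^n\to z$ uniformly, almost surely. Almost surely, the frozen system has $\tau<\infty$ and no arrival at a departure time. Fix such an outcome, and consider the finitely many flows that arrive before $\tau+1$. Let $(d_j)$ be a limit point of their departure times under $\zeta^n$, capped at $\tau+1$. Along the subsequence, $Y^n_t$ converges for all but finitely many $t$ to the count $\tilde Y_t$ defined by the arrival times and the $d_j$.

By bounded convergence, a flow $j$ of class $i$ served at speed $\phi_i(z,\tilde Y)/\tilde Y_i$ has received at most its size by time $d_j$, with equality if $d_j<\tau+1$. The speeds are positive, so these relations determine the $d_j$ one after another. They are therefore the capped departure times of the frozen system. Since no arrival coincides with a departure, $\tau^n\to\tau$. The integrals defining $J_f$ thus converge almost surely, and uniform integrability proves the claim.

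The claim for constant controls and \eqref{eq:bar} show that $\bar f$ is continuous, so the claim also applies to $g$. If the inequality in (i) failed, there would be admissible $\zeta^n$ with $|J_g(\zeta^n)|>\eps+n\E\sup_{t\le\tau^n}|\zeta_t^n-\zeta_0^n|$. The left side is bounded, and the deterministic points $\zeta_0^n\in B$ have a limit point $z$. Along a subsequence the claim gives $J_g(\zeta^n)\to J_g(z)=0$, a contradiction.

(ii) Replacing $f(\zeta_t,\cdot)$ by $f(z,\cdot)$ in $J_f(\zeta)$ costs at most $\delta\E\tau+C\E[\tau(\eps\tau)^\theta]\le C(\delta+\eps^\theta)$, since $1+\theta\le p$. Let $\P$ and $\P'$ be the laws of the history under the two controls, in either order. We show that $\P'$ has a density $D_t$ with respect to $\P$ on histories up to time $t$, and that
\begin{equation}\label{eq:tv}
\int_0^\infty\E\bigl[(1-D_t)^+\ind_{\{\tau>t\}}\bigr]\dd t\le C(\delta+\eps^\theta).
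\end{equation}
The sum of the integrands for the two orders is the total variation of $\P-\P'$ on the histories up to time $t$ with $\tau>t$. So \eqref{eq:tv} proves (ii).

For a given history and control, let $v_j(t)$ be the speed of flow $j$, and let $A_j(t)$ be the integral of $v_j$ since its arrival. Given the history, the flows present have independent sizes, conditioned only to exceed the $A_j(t)$. Hence flow $j$ leaves with intensity $\nu_j=v_jh(A_j)$, where we omit the class from $h$ and $\ell$. Primes denote the same functions of the history under the other control. The bound $1\wedge(\delta+\eps t)$ on $|\log(v_j'/v_j)|$ is nondecreasing in $t$, so it also bounds $|\log(A'_j/A_j)|$. By $(B_3)$,
\begin{equation}\label{eq:ratio}
|\nu_j'(t)/\nu_j(t)-1|\le5\,\ell(A_j(t))\,(\delta+\eps t).
\end{equation}

The two marked point processes do not explode, have the same arrival intensities, and have departure intensities that vanish together. By the likelihood formula for point processes \citep{Jacod}, their laws are equivalent on bounded time intervals, and
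\[
D_t=e^{M_t}\prod_{v\le t}(1+\Delta M_v)e^{-\Delta M_v},\qquad
M_t=\sum_j\int_0^t\Bigl(\frac{\nu_j'}{\nu_j}-1\Bigr)(\mathrm dN_j-\nu_j\dd v),
\]
where $N_j$ counts the departure of flow $j$. If the quadratic variation satisfies $[M]_t\le1/4$, all the jumps are at most $1/2$ in size, and $\log D_t\ge M_t-[M]_t$. In every case, therefore,
\[
(1-D_t)^+\le1\wedge\bigl(|M_t|+2[M]_t^{1/2}\bigr).
\]

Write $M=M^1+M^2$ by splitting the integrand at time $t$ in the proportions $\delta:\eps t$. Let $\Xi$ be the sum of $\ell(\text{size})^2$ over the flows of the cycle. At its departure a flow has $A_j$ equal to its size, so \eqref{eq:ratio} gives
\[
[M^1]_\tau\le25\delta^2\Xi,\qquad[M^2]_\tau\le25\eps^2\tau^2\Xi .
\]
The variable $\Xi$ is a compound Poisson process evaluated at $\tau$, which is a stopping time for the filtration of arrivals and sizes. Its compensator is $C\tau$. By the Burkholder--Davis--Gundy (BDG) inequality, its martingale part has a moment of order $3/2$ at most $C\E(\sum\ell^4)^{3/4}\le C\E\sum\ell^3\le C\E\tau$. Since $p\ge3/2$, we get $\E\,\Xi^{3/2}\le C$.

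Put $H_k=\sup_{t\le\tau}|M^k_t|+2[M^k]_\tau^{1/2}$. The BDG and H\"older inequalities give
\[
\|H_1\|_{L^3}\le C\delta,\qquad
\E H_2\le C\eps\|\tau\|_{L^{3/2}}\|\Xi^{1/2}\|_{L^3}\le C\eps .
\]
The left side of \eqref{eq:tv} is then at most
\[
\E[\tau H_1]+\E[\tau(1\wedge H_2)]\le\|\tau\|_{L^{3/2}}\|H_1\|_{L^3}+\|\tau\|_{L^p}(\E H_2)^\theta\le C(\delta+\eps^\theta).\qedhere
\]
\end{proof}

Let $\Delta(t,\delta,\eps)$ be the supremum of $|J_g(\zeta)|$ over the controls that satisfy $|\zeta_v-u(t)|\le r\wedge(\delta+\eps v)$ for all $v$. Assume $(B_1)$--$(B_3)$, and let $f$ be locally Lipschitz in $z$, uniformly in $y$. Lemma~\ref{le:cycle}(ii) for nearby constant controls and \eqref{eq:bar} show that $\bar f$ is locally Lipschitz. Decrease $r$ so that the logarithms in that lemma are at most $1$. Applying it to $g$ gives
\begin{equation}\label{eq:Delta}
\Delta(t,\delta,\eps)\le C(\delta+\eps^\theta).
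\end{equation}

\subsubsection*{Step 2: summing over the cycles}

Let $b:[0,T]\to(0,r/2]$ be nondecreasing and $1$-Lipschitz. Put $\Gamma=1+\mathrm{Lip}(u)$ and
\[
\sigma=T\wedge\inf\{t:|Z^K(t)-u(t)|\ge b(t)\},\qquad I(t)=\int_0^tg(Z^K(v),Y^K(v))\dd v .
\]

\begin{lemma}\label{le:sum}
{\rm(i)} Under $(A_3)$, $\|I\|_\sigma\to0$ in probability.

{\rm(ii)} Assume $(B_2)$. Let $\Theta:[0,T]\to[0,\infty]$ be nondecreasing, with $\Theta(t)\ge\Delta(t,b(t),\Gamma/K)$, and let $0<\eta\le1$. With probability at least $1-CK^{1-p}\eta^{-p}$,
\[
|I(t)-I(t')|\le\lambda\int_{t'}^t\Theta(v)\dd v+\eta\qquad\text{for all }t'\le t\le\sigma .
\]
The constant does not depend on $b$, $\Theta$ or $\eta$.
\end{lemma}

\begin{proof}
We modify the network, keeping the same input. In unscaled time, let $T_0=0$, and let $T_1<T_2<\cdots$ be the times at which a departure leaves no stable flow. During $(T_k,T_{k+1}]$, all classes receive the bandwidths $\phi(\zeta_t,Y_t)$, where $\zeta_t$ is the projection of $Z^K((t/K)-)$ onto the box with center $u(T_k/K)$ and radius
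\[
r\wedge\bigl(b(T_k/K)+\Gamma(t-T_k)/K\bigr).
\]
We only need the cycles with index in $\mathcal K=\{k:T_k\le KT\}$. Put $\tau_k=T_{k+1}-T_k$ and $\tau^*=\max_{k\in\mathcal K}\tau_k$. On the event $\{\tau^*\le rK/(2\Gamma)\}$ the projection does not act before $K\sigma$, so the two networks agree up to that time.

Let $\mathcal G_k$ be generated by the whole surging input and by the stable input up to $T_k$. For $k=0$ we include only the surging input. Given $\mathcal G_k$, the surging state is a non-anticipating function of the history of the stable flows. Hence cycle $k$ is, conditionally, a cycle under an admissible control, and it starts empty if $k\ge1$. Each cycle with $k\ge1$ contains an arrival, so $\E|\mathcal K|\le2+\lambda KT$. Since $\{k\in\mathcal K\}\in\mathcal G_k$,
\begin{equation}\label{eq:max}
\P(\tau^*>\eta K)\le CK\sup_\zeta\P(\tau>\eta K),
\end{equation}
where the supremum is over admissible controls and both initial states. This tends to $0$ under $(A_2)$, and is at most $CK^{1-p}\eta^{-p}$ under $(B_2)$. We may therefore work with the modified network.

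Put $\xi_k=\int_{T_k}^{T_{k+1}}g(\zeta_t,Y_t)\dd t$. Up to an error $C\tau^*$, the quantity $K(I(t)-I(t'))$ is the sum of the $\xi_k$, $k\ge1$, over the cycles contained in $[Kt',Kt]$. All sums below are over $k\in\mathcal K\setminus\{0\}$.

(i) The oscillation of $\zeta$ over cycle $k$ is at most $2r$. It is also at most $(\Gamma\tau_k+n_k)/K$, where $n_k$ is the number of surging arrivals and departures in the cycle. The mean number of such events up to time $KT$ is $O(K)$. Using the bound $2r$ for the last cycle, we see that the sum of the oscillations has bounded mean. Lemma~\ref{le:cycle}(i) gives
\[
\E\sum_k\bigl|\E[\xi_k\mid\mathcal G_k]\bigr|\le C\eps K+CC_\eps\qquad\text{for every }\eps>0 .
\]
Next split $\xi_k$ according to whether $\tau_k\le m$, and apply Doob's inequality to the bounded part:
\[
\E\sup_n\Bigl|\sum_{k\le n}\bigl(\xi_k-\E[\xi_k\mid\mathcal G_k]\bigr)\Bigr|\le Cm\sqrt K+CK\sup_\zeta\E[\tau;\tau>m].
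\]
As $\eps$ and $m$ are arbitrary, both left sides are $o(K)$. This proves (i).

(ii) Since $\Delta$ is bounded, we may assume that $\Theta\le C$. The variables $\xi_k^\pm=\pm\xi_k-\lambda\Theta(T_k/K)\tau_k$ satisfy $|\xi_k^\pm|\le C\tau_k$. They also satisfy $\E[\xi_k^\pm\mid\mathcal G_k]\le0$, because $\E[\tau_k\mid\mathcal G_k]\ge1/\lambda$. Their sum over any block of consecutive indices is thus at most
\[
R^\pm=2\sup_n\Bigl|\sum_{k\le n}\bigl(\xi_k^\pm-\E[\xi_k^\pm\mid\mathcal G_k]\bigr)\Bigr| .
\]
As $p\le2$, Burkholder's inequality gives $\E(R^\pm)^p\le C\E|\mathcal K|\le CK$. As $\Theta$ is nondecreasing, the sum of $\Theta(T_k/K)\tau_k$ over the cycles contained in $[Kt',Kt]$ is at most $K\int_{t'}^t\Theta$. Markov's inequality and \eqref{eq:max} finish the proof.
\end{proof}

\subsubsection*{Step 3: the surging classes}

Fix $0\le m_-\le m_+$, with $m_->0$ in setting (G). Let $\cS$ be the compact set of Lipschitz paths $s$ on $[0,T]$ with $s(0)=0$ and $m_-\le\dot s_i\le m_+$. Put
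\[
\Sigma^K(t)=\int_0^t\psi(Z^K(v),Y^K(v))\dd v .
\]

\begin{lemma}\label{le:slow}
For $s,s'\in\cS$, the path $\Psi[s]$ is $C$-Lipschitz and $\|\Psi[s']-\Psi[s]\|_t\le C\|s'-s\|_t$. For each $s\in\cS$ there is a random variable $R_s^K$ with $\E(R^K_s)^2\le C(1+\eps_K)/K$ such that
\[
|Z^K(t)-\Psi[s](t)|\le C\bigl(\|\Sigma^K-s\|_t+\eps_K\bigr)+R_s^K
\]
for every $t\le T$ such that $Z^K$ stays in $\cO$ on $[0,t)$.
\end{lemma}

\begin{proof}
We treat one class and drop its index. Let $\hat a(t)$ be the number of arrivals in $[0,Kt]$ divided by $K$. By Doob's inequality, $\E\|\hat a-a^K\|_T^2\le4a^K(T)/K$.

In (E) we have $Z^K=\mathcal R\bigl(Z^K(0)+\hat a-K^{-1}P(K\mu\Sigma^K)\bigr)$ and $\Sigma^K\le CT$. The lemma follows from the Lipschitz property of $\mathcal R$ and Doob's inequality for $P$.

In (G), let $H(x)=\int_0^TF(x-s(v))\dd a(v)$. For any fixed size $S$, the set of $v$ with $x<S+s(v)\le x'$ has length at most $(x'-x)/m_-$. So $H$ is $C$-Lipschitz, and hence so is $\Psi[s]=G\circ s+a-H\circ s$. Define $H^K$ in the same way from $a^K$. Integration by parts gives $|H^K-H|\le\eps_K$.

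Let $t_j\le T$ be the scaled arrival times and $S^j$ the corresponding sizes. The points $S^j+s(t_j)$ form a Poisson process with mean function $KH^K$. If $K\hat H$ is its counting function, Doob's inequality gives $\E\sup_x|\hat H(x)-H^K(x)|^2\le4a^K(T)/K$.

Flow $j$ has left by time $t$ exactly when $t_j\le t$ and $S^j\le\Sigma^K(t)-\Sigma^K(t_j)$. With $\delta=\|\Sigma^K-s\|_t$, this implies $S^j+s(t_j)\le s(t)+2\delta$. Conversely, $S^j+s(t_j)\le s(t)-2\delta$ forces $t_j<t$, and then flow $j$ has left. Therefore
\[
\hat H(s(t)-2\delta)\le G^K(\Sigma^K(t))+\hat a(t)-Z^K(t)\le\hat H(s(t)+2\delta).
\]
This gives the bound on $Z^K$, with $R^K_s=\|\hat a-a^K\|_T+\sup|\hat H-H^K|$. The same two implications with $s'$ in place of $\Sigma^K$, integrated against $\mathrm dF\,\mathrm da$, give the bound on $\Psi[s']-\Psi[s]$.
\end{proof}

\subsubsection*{Step 4: conclusion}

For a compact box $B\subset\cO$, let $\Pi$ be the projection onto $B$. Take for $m_-$ and $m_+$ the smallest and largest values of the $\bar\psi_i$ on $B$. In (G), $m_->0$ by $(A_1)$ and continuity. By Lemma~\ref{le:slow}, every solution of \eqref{eq:fluid} on $[0,T]$ is Lipschitz, so Steps 1 and 2 apply to it.

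\paragraph{Part (a).} Take $b\equiv r/2$ and put $s^K(t)=\int_0^t\bar\psi(\Pi Z^K(v))\dd v$, which belongs to $\cS$. Lemma~\ref{le:sum}(i), applied to the coordinates of $\psi$, gives $\|\Sigma^K-s^K\|_\sigma\to0$ in probability. Apply Lemma~\ref{le:slow} to each point of a finite $\delta$-net of $\cS$:
\[
\|Z^K-\Psi[s^K]\|_\sigma\le C\bigl(\|\Sigma^K-s^K\|_\sigma+\delta+\eps_K\bigr)+\max_{s\text{ in the net}}R_s^K .
\]
Hence the left side tends to $0$ in probability. From any subsequence, extract one along which it tends to $0$ almost surely, and fix such an outcome. If $(\tilde s,\tilde\sigma)$ is a limit point of $(s^K,\sigma)$ in $\cS\times[0,T]$, then $\Psi[\tilde s]$ solves \eqref{eq:fluid} on $[0,\tilde\sigma]$, and so it equals $u$ there. The paths $\Psi[s^K]$ are uniformly Lipschitz, and it follows that $\|Z^K-u\|_\sigma\to0$ in probability.

On $\{\sigma<T\}$ this norm is at least $r/2$. Thus $\P(\sigma=T)\to1$. Lemma~\ref{le:sum}(i) for $f$ and the continuity of $\bar f$ now give $\mathcal E_f^K\to0$ in probability. Since $0\le Z^K\le Z^K(0)+\hat a(T)$,
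\begin{equation}\label{eq:crude}
\|\mathcal E_f^K\|_{L^3}\le C(1+\eps_K),
\end{equation}
and the convergence holds in $L^1$.

\paragraph{Part (b).} By Step 1, $\bar\psi$ is Lipschitz on every compact box $B\subset\cO$. By Lemma~\ref{le:slow} and Picard iteration, the equation $s=\int_0^\cdot\bar\psi(\Pi\Psi[s])$ has a unique solution in $\cS$. It solves \eqref{eq:fluid} until $\Psi[s]$ leaves $B$. Letting $B$ and $T$ increase gives the unique maximal solution. On bounded intervals this solution is bounded and has bounded variation. So if $T^*<\infty$ it has a limit at $T^*$, and the limit lies outside $\cO$ by maximality.

Fix $T<T^*$ and $K^{-\theta}+\eps_K\le\eta\le1$, and let $b$ be as in Step 2. By \eqref{eq:Delta}, Lemma~\ref{le:sum}(ii) applies to $f$ and to the coordinates of $\psi$, with $\Theta=C(b+K^{-\theta})$. For the path $s$ in \eqref{eq:fluid} we also have
\[
\P(R_s^K>\eta)\le C/(K\eta^2)\le CK^{1-p}\eta^{-p},
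\]
because $K\eta\ge1$. Before $\sigma$, $|\bar\psi(Z^K)-\bar\psi(u)|\le Cb$. Hence, outside an event of probability $CK^{1-p}\eta^{-p}$, we have $\|\Sigma^K-s\|_t\le C(\eta+\int_0^tb)$ for $t\le\sigma$. Lemma~\ref{le:slow} then gives
\[
|Z^K(t)-u(t)|\le C_1\Bigl(\eta+\int_0^tb(v)\dd v\Bigr),\qquad t\le\sigma,
\]
where $C_1$ does not depend on $b$.

Choose $b(t)=2C_1\eta e^{C_1t}$, which is allowed if $\eta\le\eta_0$ and $\eta_0$ is small. The right side equals $b(t)-C_1\eta<b(t)$, so $\sigma=T$. Together with Lemma~\ref{le:sum}(ii) for $f$ and the Lipschitz property of $\bar f$, this proves \eqref{eq:tail}.

If $K^{-\theta}+\eps_K>\eta_0$, then \eqref{eq:mean} follows from \eqref{eq:crude}. Otherwise we integrate \eqref{eq:tail}, using $\int_{K^{-\theta}}^\infty K^{1-p}\eta^{-p}\dd\eta=K^{-\theta}/(p-1)$. The event $\{\mathcal E_f^K>C\eta_0\}$ contributes at most $C(K^{1-p})^{1/p}=CK^{-\theta}$, by \eqref{eq:crude} and H\"older's inequality, since $1/\theta\le3$. This completes the proof. \qed

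\section{Weighted $\alpha$-fair networks}\label{sec:fair}

Let $A$ be a nonnegative link-class matrix with no zero column, and let $\mathsf C$ be a vector of positive capacities. A vector $\Lambda\ge0$ is feasible if $A\Lambda\le\mathsf C$. Fix $\alpha\in(0,\infty)$ and weights $w_i>0$. The weighted $\alpha$-fair allocation $\phi(x)$ of \citet{MW} gives nothing to empty classes, and maximizes $\sum_{i:x_i>0}w_ix_i^\alpha U(\Lambda_i)$ over feasible $\Lambda$, where $U'(v)=v^{-\alpha}$. It is bounded, and $\phi_i(x)>0$ when $x_i>0$. The first-order condition is
\begin{equation}\label{eq:foc}
\sum_{i:x_i>0}q_i\bigl(\Lambda_i-\phi_i(x)\bigr)\le0\quad\text{for all feasible }\Lambda,\qquad\text{where } q_i=w_i\Bigl(\frac{x_i}{\phi_i(x)}\Bigr)^\alpha .
\end{equation}
We assume that the stable classes have finite mean sizes and satisfy the load condition
\begin{equation}\label{eq:load}
\sum_{i>c}A_{li}\rho_i<\mathsf C_l\qquad\text{for every link }l .
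\end{equation}
The surging classes may overload the network.

\begin{theorem}\label{th:fair}
For a weighted $\alpha$-fair allocation satisfying \eqref{eq:load}, assumptions $(A_1)$, $(A_2)$ and $(B_1)$ hold with $\cO=(0,\infty)^c$. If $\E S_i^p<\infty$ for all $i>c$, where $p\in[3/2,2]$, then $(B_2)$ holds too. If in addition $(B_3)$ holds, then \eqref{eq:mean} and \eqref{eq:tail} hold for every $T<T^*$.
\end{theorem}

This follows from Theorem~\ref{th:main} and the next two lemmas.

\subsection{Sensitivity of the allocation}

Local Lipschitz continuity of fair allocations is known \citep{RZ}. We need a relative bound that is uniform in $y$. Put $\beta=\alpha/(1+\alpha)$.

\begin{lemma}\label{le:sens}
Let $x,x'\in\R_+^N$ differ only in coordinate $j$, with $0<x_j<x'_j$. For $i\ne j$ with $x_i>0$,
\[
0\le\log\frac{\phi_j(x')}{\phi_j(x)}\le\log\frac{x_j'}{x_j},\qquad
\Bigl|\log\frac{\phi_i(x')}{\phi_i(x)}\Bigr|\le C\,\frac{(x'_j)^\beta-x_j^\beta}{x_i^\beta},
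\]
where $C$ depends only on $A$, $w$ and $\alpha$.
\end{lemma}

\begin{proof}
Delete the empty classes. Write $\phi,q$ and $\phi',q'$ for the quantities at $x$ and $x'$, and let $d=\phi'-\phi$. We may assume that $d\ne0$.

A nonzero vector of a subspace is called elementary if its support is minimal. There are finitely many elementary vectors up to scaling. Every vector of the subspace is a sum of elementary vectors whose nonzero coordinates have the same signs as its own \citep{Rock}. Apply this to $(d,Ad)$ in the graph of $A$, and write $(d,Ad)=\sum_k(d^k,Ad^k)$. The ratio of two nonzero coordinates of any $d^k$ is bounded in absolute value by a constant $\chi=\chi(A)$.

The sign conditions make $\phi+d^k$ and $\phi'-d^k$ feasible. Adding the two instances of \eqref{eq:foc} gives $\sum_id_i^k(q_i'-q_i)\ge0$. For $i\ne j$, the sign of $q_i'-q_i$ is opposite to that of $d_i$. Thus
\[
d_j^k(q_j'-q_j)\ge\sum_{i\ne j}|d_i^k|\,|q_i'-q_i| ,
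\]
and each term on the right with $d^k_i\ne0$ is positive. It follows that $d_j^k\ne0$ for all $k$, that $d_j(q_j'-q_j)\ge0$, and that
\begin{equation}\label{eq:ripple}
|d_i|\le\chi|d_j|,\qquad|q_i'-q_i|\le\chi|q_j'-q_j| .
\end{equation}

Let $t=\log(x'_j/x_j)$. The product $\phi_j^\alpha q_j=w_jx_j^\alpha$ is multiplied by $e^{\alpha t}$, and its two factors move in the same direction. Hence $0\le\log(\phi_j'/\phi_j)\le t$ and $0\le\log(q_j'/q_j)\le\alpha t$. This is the first claim, and it gives
\[
|d_j|^\alpha|q_j'-q_j|\le\alpha w_j(x_j')^\alpha t^{1+\alpha}.
\]
For $i\ne j$, the inequality $|v-v'|\ge\sqrt{vv'}\,|\log(v/v')|$ gives
\[
|d_i|^\alpha|q_i'-q_i|\ge\alpha w_ix_i^\alpha\,|\log(\phi_i'/\phi_i)|^{1+\alpha}.
\]
With \eqref{eq:ripple} we obtain $|\log(\phi_i'/\phi_i)|\le C(x_j'/x_i)^\beta t$. Summing this bound over finer and finer partitions of $[x_j,x_j']$ proves the second claim.
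\end{proof}

A nonempty stable class has $x_i\ge1$. Changing the coordinates of $z$ one at a time, we obtain $(B_1)$ and the continuity required in $(A_1)$.

\subsection{Moments of the busy cycles}

\begin{lemma}\label{le:lyap}
Assume \eqref{eq:load}. Then $\tau$ is uniformly integrable over all controls with values in a given bounded subset of $\R_+^c$, starting from $0$ or from $y^0$. If $\E S_i^p<\infty$ for all $i>c$, where $1<p\le2$, then $\tau$ is bounded in $L^p$ over these controls.
\end{lemma}

\begin{proof}
We construct a Lyapunov function $V$ of the residual sizes. Write $\cA V$ for its drift, that is, its derivative due to service plus the mean rate of increase due to arrivals. We only consider states with $y\ne0$. Sums involving $q_i$ are over nonempty classes. Put $v_i=\phi_i/y_i$, so that $q_i=w_iv_i^{-\alpha}$, and let $Q=\sum_{i>c}q_i$. Then $|y|^\alpha\le CQ$, and an upper bound on $Q$ gives a lower bound on all the speeds $v_i$.

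Choose $\kappa>1$ and $\eps>0$ so that, with $\hat\rho_i=\kappa^2\rho_i$, the vector with entries $\hat\rho_i+\eps$ for $i>c$ and $\eps$ for $i\le c$ is feasible. By \eqref{eq:foc},
\begin{equation}\label{eq:key}
\sum_{i>c}q_i(\hat\rho_i-\phi_i)+\eps Q\le\sum_{i\le c}w_iz_i^\alpha\phi_i^{-\alpha}(\phi_i-\eps)\le C .
\end{equation}
If $\phi_i\le\hat\rho_i$ for all $i>c$, then $Q\le C/\eps$. In all cases, therefore, $\sum_{i>c}\phi_i\ge\phi_*$ for some constant $\phi_*>0$.

\emph{The main term.} Let $n_i(x)$ be the number of class-$i$ flows with residual size above $x$. Following \citet{PTFA}, define
\[
L_i=\int_0^\infty n_i(x)^{\alpha+1}\omega_i(x)\dd x,\qquad
\omega_i(x)=\Bigl(1-\frac{\mu_i}{\kappa}\int_0^x\overline F_i\Bigr)^{-\alpha}.
\]
Then $1\le\omega_i\le C$ and $\omega_i'=\alpha\kappa^{-1}\mu_i\overline F_i\,\omega_i^{1+1/\alpha}$. We have $(n+1)^{\alpha+1}-n^{\alpha+1}\le(\alpha+1)\kappa n^\alpha+C$ for all $n\ge0$. So $\cA L_i\le C$ if $y_i=0$, and otherwise
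\[
\cA L_i\le-v_iy_i^{\alpha+1}+\int_0^\infty\bigl((\alpha+1)\kappa\lambda_i\overline F_i\,\omega_i\,n_i^\alpha-v_i\,\omega_i'\,n_i^{\alpha+1}\bigr)\dd x+C .
\]
The maximum of the integrand over $n_i\ge0$ is $\kappa\lambda_i\overline F_i(x)(\hat\rho_i/v_i)^\alpha$. Integrating, and then using convexity,
\[
\cA L_i\le v_i^{-\alpha}\bigl(\hat\rho_i^{\alpha+1}-\phi_i^{\alpha+1}\bigr)+C\le(\alpha+1)\hat\rho_i^\alpha v_i^{-\alpha}(\hat\rho_i-\phi_i)+C .
\]
By \eqref{eq:key}, the function $L=\sum_{i>c}w_iL_i/((\alpha+1)\hat\rho_i^\alpha)$ satisfies $\cA L\le C_0-\eps Q$ for some $C_0>0$.

\emph{Two corrections.} It remains to make the drift negative when $Q$ is small. Put $C_1=C_0+1+\eps/2$ and $Q_0=2C_1/\eps$. On $\{Q\le Q_0\}$ all speeds are at least some $v_*>0$, and the number of flows is at most some $n_*$. Choose $R$ with $\sum_{i>c}\lambda_i\E(S_i-R)^+\le v_*/C_1$. Let $W$ be the total residual size, and let $W_R$ be the sum of the excesses of the residual sizes over $R$. With $k=(\lambda+1)/\phi_*$,
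\[
\cA\Bigl(\frac{C_1}{v_*}W_R\Bigr)\le1-C_1\ind_{\{Q\le Q_0,\,W_R>0\}},\qquad\cA\bigl(1-e^{-kW}\bigr)\le-e^{-kW}.
\]
On $\{Q\le Q_0,\,W_R=0\}$ we have $W\le n_*R$. Hence
\[
V=L+\frac{C_1}{v_*}W_R+C_1e^{kn_*R}\bigl(1-e^{-kW}\bigr)
\]
satisfies, on every nonempty state,
\begin{equation}\label{eq:drift}
\cA V\le C_0+1-\eps Q-C_1\ind_{\{Q\le Q_0\}}\le-\tfrac\eps2(1+Q).
\end{equation}

The process $V$ is absolutely continuous between arrivals. A class-$i$ arrival of size $S$ makes it jump by an amount $0\le D\le C\int_0^S(1+n_i^\alpha)\dd x$. By the bound $n_i\le y_i$, and by the inequalities of H\"older and Young,
\begin{equation}\label{eq:jump}
D\le C(1+Q)S,\qquad D\le\delta V+C_\delta S\quad\text{for every }\delta>0 .
\end{equation}

\emph{Moments.} We use a supermartingale of the kind found in \citet{AIM}. Let $\Phi(x)=\int_0^x\Phi'$, where $\Phi'$ is continuous, concave, increasing and unbounded, $\Phi'(0)=0$, and $\E[S_i\Phi'(S_i)]<\infty$ for $i>c$. Under the moment assumption we take $\Phi(x)=x^p$. In general we take $\Phi'(x)=\sum_n1\wedge(x/x_n)$, with $x_n$ growing fast enough.

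Let $\mathcal V_t=V_t+\eps t/4+m$, where $m>0$. By \eqref{eq:jump} and the concavity of $\Phi'$, taking $C_\delta\ge1$,
\[
\Phi'(\mathcal V+D)-\Phi'(\mathcal V)\le\delta\Phi'(\mathcal V)+C_\delta\Phi'(S).
\]
By convexity, $\Phi(\mathcal V+D)-\Phi(\mathcal V)-D\Phi'(\mathcal V)$ is at most $D$ times this quantity. By \eqref{eq:drift} and \eqref{eq:jump}, the drift of $\Phi(\mathcal V)$ is then at most
\[
(1+Q)\bigl((C\delta-\eps/4)\Phi'(\mathcal V)+CC_\delta\bigr).
\]
This is negative if we choose $\delta$ small and then $m$ large. From a nonempty state, $\Phi(\mathcal V_{t\wedge\tau})$ is therefore a nonnegative local supermartingale, and Fatou's lemma gives $\E\Phi(\eps\tau/4)\le\E\Phi(V_0+m)$.

With a fixed number of initial flows, $V_0$ is at most a constant times their total size. Since $\Phi(2x)\le4\Phi(x)$, the bound is finite. From the empty state we add an exponential idle period and restart with one flow. As $\Phi(x)/x\to\infty$, both claims follow.
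\end{proof}

\subsection{One surging class: beyond the draining time}

Let $c=1$. By Lemma~\ref{le:sens}, for a nonempty stable class $\log\phi_i(z,y)$ is a Lipschitz function of $z^\beta$, uniformly in $y$. Its limit at $z=0$ is $\log\phi_i(0,y)$. Indeed, for feasible $\Lambda$ with $\Lambda_1>0$, the class-$1$ term in \eqref{eq:foc} is at least $-Cz^\alpha$, so the limit satisfies the first-order condition at $z=0$. For $z>0$,
\[
\phi_1(z,y)=\min_{l:A_{l1}>0}\Bigl(\mathsf C_l-\sum_{i>1}A_{li}\phi_i(z,y)\Bigr)\Big/A_{l1}.
\]
We use this formula at $z=0$ too, which does not change the process. Then $\phi_1$ is Lipschitz in $z^\beta$, and $(A_1)$ and $(A_2)$ hold on $[0,\infty)$. The number $\gamma=\bar\phi_1(0)$ is the mean bandwidth left to class $1$ when the stable classes have strict priority.

\begin{proposition}\label{pr:drain}
Consider a weighted $\alpha$-fair network with $c=1$ satisfying \eqref{eq:load}, $(B_3)$, and $\E S_i^p<\infty$ for $i>1$, where $p\in[3/2,2]$. Let $a_1^K(t)=a_1(t)=\lambda_1t$ with $\lambda_1>0$, and suppose that $u^0>0$ and $\rho_1:=\lambda_1\E S_1\ne\gamma$. Let $u$ be the maximal solution of \eqref{eq:fluid} in $(0,\infty)$, extended by $0$ after $T^*$. Then for every $T<\infty$:

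{\rm(i)} in setting {\rm(G)}, $\E\|Z^K-u\|_T\to0$ if $\eps_K\to0$;

{\rm(ii)} in setting {\rm(E)}, $\E\|Z^K-u\|_T\le C(K^{-(1-1/p)}+\eps_K)$.
\end{proposition}

\begin{proof}
By Theorem~\ref{th:fair} we may assume that $T^*\le T$. We use Steps 1 and 2 with $\cO=[0,\infty)$ and $f=\phi_1$.

(i) We first show that $\rho_1<\gamma$. For $t'<t<T^*$, equation \eqref{eq:fluid} and Fubini's theorem give
\[
\int_{t'}^t\bar\phi_1(u(v))\dd v=\int_{t'}^tu\dd s\ge\lambda_1\int_{t'}^t\E\bigl[S_1\wedge(s(t)-s(v))\bigr]\dd v .
\]
Since $u(T^*-)=0$, equation \eqref{eq:fluid} forces $\P(S_1>s(T^*-)-s(v))=0$ for almost every $v<T^*$. As $t\uparrow T^*$, the right side therefore tends to $\rho_1(T^*-t')$. Letting $t'\uparrow T^*$ gives $\rho_1\le\gamma$, and equality is excluded.

Choose $d,r>0$ with $\bar\phi_1\ge\rho_1+d$ on $[0,r]$. Apply Lemma~\ref{le:sum}(i), with $b\equiv r/2$, to a Lipschitz path that is within $r/4$ of $u$ and vanishes after $T^*$. This value of $r$ is allowed by Lemma~\ref{le:lyap}. We know that $Z^K\to u$ on $[0,t]$ for each $t<T^*$, and $Z^K$ increases only through arrivals. So $\|Z^K-u\|_{T^*}\to0$ in probability. Below, $o(1)$ denotes terms that tend to $0$ in probability, uniformly in the time variables.

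Fix $\eps>0$, and suppose that $Z^K(T^*)<\eps$ and $Z^K(t)>2\eps$ for some $t\in[T^*,\sigma]$. For large $K$ there is $t'\in[T^*,t]$ with $Z^K(t')\le2\eps$ and $Z^K\ge\eps$ on $[t',t]$. During $[t',t]$, the flows present at $T^*$ take a fraction at most $Z^K(T^*)/\eps=o(1)$ of the class-$1$ bandwidth. The later flows thus receive a total service of at least $K((\rho_1+d)(t-t')-o(1))$.

Those of the later flows that are present at $t'$ number at most $2\eps K$. By the law of large numbers, their total size is at most $K(w_\eps+o(1))$, where
\[
w_\eps=2\sqrt\eps+\lambda_1T\,\E[S_1;S_1>\eps^{-1/2}].
\]
The flows that arrive in $(t',t]$ have total size $K(\rho_1(t-t')+o(1))$. Hence $t-t'\le w_\eps/d+o(1)$, and $Z^K\le2\eps+\lambda_1w_\eps/d+o(1)$ on $[T^*,\sigma]$. Since $w_\eps\to0$ as $\eps\to0$, we get $\P(\sigma=T)\to1$ and convergence in probability. The bound \eqref{eq:crude} gives convergence in $L^1$.

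(ii) On $[0,T^*)$ we have $\dot u=\mu_1(\rho_1-\bar\phi_1(u))$. The right side is locally Lipschitz on $(0,u^0]$ and $u$ reaches $0$, so it is negative on that interval. It is negative at $0$ too, because $\rho_1\ne\gamma$. Thus $\dot u$ is bounded away from $0$, and $k(t)=u(t)^{\beta-1}$ is increasing and integrable on $[0,T^*)$.

By Lemma~\ref{le:cycle}(ii), $\bar\phi_1$ is Lipschitz in $z^\beta$ on bounded sets. Since $|(z')^\beta-z^\beta|\le z^{\beta-1}|z'-z|$, the same lemma gives, for small $r$, $t<T^*$ and $z\in B$,
\[
\Delta(t,\delta,\eps)\le Ck(t)(\delta+\eps^\theta),\qquad|\bar\phi_1(z)-\bar\phi_1(u(t))|\le Ck(t)|z-u(t)| .
\]

Let $\eta\ge K^{-\theta}+\eps_K$, and take a small constant barrier $b\ge\eta$. The following estimates hold outside an event of probability $CK^{1-p}\eta^{-p}$. The Poisson noise in Lemma~\ref{le:slow} is at most $\eta$. For $t_1\le t\le T^*\wedge\sigma$, Lemma~\ref{le:sum}(ii), with $\Theta=Cbk$ before $T^*$ and $\Theta=\infty$ afterwards, gives
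\[
\Bigl|\int_{t_1}^t\bigl(\phi_1(Z^K,Y^K)-\bar\phi_1(u)\bigr)\dd v\Bigr|\le Cb\int_{t_1}^{T^*}k(v)\dd v+\eta .
\]
Fix $t_1<T^*$ so that the first term is at most $b/(4\mu_1)$. On $[0,t_1]$ the error is at most $C\eta$, by \eqref{eq:tail}. Restarting the reflection map at $t_1$, we obtain $|Z^K-u|\le C\eta+b/2$ up to time $T^*\wedge\sigma$.

By Lemma~\ref{le:cycle}(i), $\sup_t\Delta(t,b,\Gamma/K)$ is as small as we wish when $b$, and hence $1/K$, is small. Since $\gamma>\rho_1$, Lemma~\ref{le:sum}(ii) with a small constant $\Theta$ gives
\[
\int_{t'}^t\phi_1(Z^K,Y^K)\dd v\ge\rho_1(t-t')-\eta,\qquad T^*\le t'\le t\le\sigma .
\]
The formula for $\mathcal R$ then gives $Z^K\le Z^K(T^*)+C\eta$ on $[T^*,\sigma]$.

Altogether $\|Z^K-u\|_\sigma\le C_2\eta+b/2$, where $C_2\ge1$ does not depend on $b$. For small $\eta$, the choice $b=3C_2\eta$ forces $\sigma=T$. This is the tail bound \eqref{eq:tail} for $\|Z^K-u\|_T$, and we integrate it as in Step 4.
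\end{proof}

\section{Two examples}\label{sec:ex}

In both examples $N=2$ and $c=1$. Class $1$ has a constant arrival rate $\lambda_1$ and exponential sizes of mean $1$. Moreover $Z^K(0)=u^0=1$ and $y^0=0$, so that $\eps_K=0$.

\subsection{Optimality of the exponent}

\begin{proposition}\label{pr:sharp}
Consider one link of capacity $1$, with $\phi_i(x)=x_i/(x_1+x_2)$ and $\rho_2<1$, and let $T=1/2$. If $\overline F_2(x)=(1+x)^{-k}$ with $3/2<k<2$, then
\[
\liminf_{K\to\infty}K^{1-1/k}\,\E|Z^K(T)-u(T)|>0 .
\]
The same holds with $k=2$ if $F_2$ is exponential. Hence for no $p\in[3/2,2]$ can the exponent $1-1/p$ in \eqref{eq:mean} be increased, even for $\alpha$-fair networks.
\end{proposition}

\begin{proof}
By Wald's identity, the class-$2$ work served in a frozen cycle has mean $\rho_2\E\tau$. So $\bar\phi_1=1-\rho_2$, and $u(t)=1+(\lambda_1-1+\rho_2)t$ is positive on $[0,T]$. Let $W_K$ be the total size of the class-$2$ flows that arrive in $[0,KT]$. With probability tending to $1$, class $1$ is never empty on $[0,T]$. On this event $\Sigma^K(T)\ge T-W_K/K$, so
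\[
Z^K(T)-u(T)\le\frac{W_K-\rho_2KT}{K}+\bigl(\hat a(T)-\lambda_1T\bigr)-\Bigl(\frac{P_1(K\Sigma^K(T))}{K}-\Sigma^K(T)\Bigr).
\]
Since $\Sigma^K(T)\to s(T)$ in probability, we may replace $\Sigma^K(T)$ by $s(T)$ at a cost $o(K^{-1/2})$ in probability. The three terms are then independent. Multiplied by $K^{1-1/k}$, their sum converges in law to a nondegenerate centered variable, which is $k$-stable if $k<2$ and normal if $k=2$. This variable is negative with positive probability, which gives the lower bound.

The Pareto example satisfies the assumptions of Theorem~\ref{th:fair} whenever $p<k$, and $k$ may be arbitrarily close to $p$. The exponential example covers $p=2$.
\end{proof}

\subsection{Ergodicity of the frozen networks is not enough}

Step 2 of the proof in \citet{FJP} takes limits of occupation measures on a compactification of $\N^{N-c}$, and does not exclude mass at infinity. Such mass can occur.

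\begin{proposition}\label{pr:counter}
There is a network with exponential sizes and a bounded allocation, $1$-Lipschitz in $z$ and satisfying $(A_1)$, with the following properties. Every frozen network is ergodic, the averaged equation has a unique absolutely continuous solution $u$, and $Z^K(1)$ does not converge in probability to $u(1)$.
\end{proposition}

\begin{proof}
Let $\lambda_1=3$, $\lambda_2=\mu_2=1$ and $\phi_1(z,y)=1+\ind_{\{y=0\}}$. The drift of $Z^K$ then lies between $1$ and $2$, and its martingale part vanishes as $K\to\infty$. Put $r_n=2^{-n}$ and $\delta_n=r_n^2/40$. For integers $1=L_1<L_2<\cdots$, chosen below, define
\[
\phi_2(z,y)=1+\delta_n-\bigl(r_n-|z-1-r_n|\bigr)^+\qquad\text{if }L_n\le y<L_{n+1}.
\]
These values lie in $[1/2,2]$.

Suppose that $L_1,\dots,L_n$ are chosen, and consider the network with $L_{n+1}=\infty$. The following holds with probability tending to $1$ as $K\to\infty$. The process $Z^K$ reaches the level $1+r_n$ before time $3r_n/2$, and stays within $r_n/2$ of it for a further time $r_n/5$. During that time, class $2$ dominates a birth-and-death process with birth rate $1$, whose death rate is $2$ below $L_n$ and $1-r_n/4$ from $L_n$ on. This process is transient, with speed $r_n/4$. So before time $2r_n$, $Y^K$ reaches $K(r_n^2/20-o(1))$. While above $L_n$, it dominates a random walk with drift $-\delta_n=-r_n^2/40$. Hence $Y^K>0$ on $[2r_n,1]$.

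Choose $K_n\ge n$ for which this last event has probability at least $1-r_n$. Then choose $L_{n+1}$ so large that two conditions hold. With probability at least $1-r_n$, fewer than $L_{n+1}$ class-$2$ flows arrive in $[0,K_n]$. Also,
\[
(1+\delta_n)^{-(L_{n+1}-L_n)}\le r_{n+1}^3 .
\]
In the final network, $Y^{K_n}>0$ on $[2r_n,1]$ with probability at least $1-2r_n$. Therefore $Z^{K_n}(1)\to3$ in probability.

Now fix $z$. It belongs to only finitely many of the intervals $(1,1+2r_n)$. So for large $n$, $\phi_2(z,y)=1+\delta_n$ on the block $L_n\le y<L_{n+1}$. The sum over this block of the invariant weights $\prod_{j=1}^y\phi_2(z,j)^{-1}$ is at most $C_zr_n^3/\delta_n=40C_zr_n$. This is summable, so the frozen network is ergodic and $\pi^z(0)>0$.

The averaged equation is $\dot u=2-\pi^u(0)$. Its right side is measurable, with values in $[1,2)$. Its unique absolutely continuous solution is given by $\int_1^{u(t)}(2-\pi^z(0))^{-1}\dd z=t$, and $u(1)<3$.
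\end{proof}

\section{Conclusions}\label{sec:concl}

The averaging principle for the priority scaling extends to general flow sizes once the busy cycles of the stable classes are controlled uniformly under small perturbations. Under the regularity assumptions of Theorem~\ref{th:main}(b), a moment of order $p\in[3/2,2]$ gives the optimal error exponent $1-1/p$. For $\alpha$-fair networks, the condition on the cycles follows from the load condition and the same moment of the flow sizes.

Some cases remain open. We have no rate when $p<3/2$, or when the stable classes have sizes that violate $(B_3)$, such as deterministic sizes. In these cases we prove convergence only under a uniqueness assumption. For $\alpha$-fair networks with several surging classes, the allocation is in general discontinuous at the boundary, and our results stop when the first of them drains. With one surging class, the critical load $\rho_1=\gamma$ is not covered after the draining time, and the rate after that time is proved only for exponential surging sizes.

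\end{document}
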